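# A König Theorem for the Rank of Hypergraph Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of hyperedges has rank at least $t$ if each of them can be allocated $t$ of its own items, with no item allocated twice. Sherman showed that an $r$-uniform hypergraph with fractional cover number at least $k$ contains $k$ hyperedges of rank at least $r/2$. We ask what rank can be guaranteed when only the *integral* cover number is known to be at least $k$. In other words, up to which rank does König's theorem hold?

For general hypergraphs the answer is 1. For $r$-partite $r$-uniform hypergraphs we prove that it lies between $\lfloor\sqrt{2r}\rfloor-5$ and $\lfloor\sqrt{2r}\rfloor$. The lower bound comes with a polynomial time algorithm (given the parts) and extends to $r$ matroids. The upper bound holds even for linear hypergraphs.

More generally, for $t=o(r)$, the worst ratio in $r$-partite hypergraphs between the cover number and the size of a largest set of rank at least $t$ is $(1+o(1))\max\{1,t^2/(2r)\}$. For $r$-partite hypergraphs of maximum degree at most $d$, where $d\to\infty$ and $\ln d=o(\sqrt r\ln r)$, the threshold rank is $(1+o(1))\,r\ln\ln d/\ln d$.

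## 1 Introduction

Let $\mathcal H(I,\mathcal A)$ be a finite $r$-uniform hypergraph, $r\ge 2$, with item set $I$ and hyperedge set $\mathcal A$. It is *$r$-partite* if $I$ is divided into parts $I_1,\dots,I_r$ so that every hyperedge has exactly one item in each part. It is *linear* if no two hyperedges have two items in common. A *cover* is a set of items that meets every hyperedge, and $\tau(\mathcal H)$ is the minimum size of a cover.

We use the notion of rank from Sherman [She14]. An *allocation of rank $t$* for $\mathcal S\subseteq\mathcal A$ assigns to each $A\in\mathcal S$ a set $M(A)\subseteq A$ of $t$ items, so that these sets are pairwise disjoint. The *rank* of $\mathcal S$ is the largest $t$ for which such an allocation exists. We call $\mathcal S$ *$t$-feasible* if its rank is at least $t$, and write $\nu_t(\mathcal H)$ for the maximum size of a $t$-feasible set. Thus $\nu_1\ge\nu_2\ge\dots\ge\nu_r$, and $\nu_r$ is the usual matching number.

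The Maximum Rank $k$-Matching problem of [She14] asks for $k$ hyperedges of the highest possible rank. Consider three successively weaker assumptions on its input:

1. There is a matching of size $k$.
2. There is a fractional matching of size $k$. By LP duality, no fractional cover has size below $k$.
3. No cover has size below $k$.

Under the first assumption the optimal rank is $r$. Under the second it is at least $r/2$, and this is tight [She14, Theorem 1.7]. This paper is about the third.

The third assumption guarantees rank $t$, for every $k$, exactly when
$$\tau(\mathcal H)\le\nu_t(\mathcal H).\tag{K}$$
For bipartite graphs and $t=2$, this is König's theorem [Kön31]. For every $t$, equality holds when the hyperedges are pairwise disjoint.

The customary way to extend König's theorem to $r$-partite hypergraphs keeps the hyperedges fully disjoint and gives up a factor in their number. We keep their number and lower the rank. Let $t^*(r)$ be the largest $t\le r$ such that (K) holds for all $r$-partite hypergraphs. We determine $t^*(r)$ up to an additive constant. We are not aware of earlier work on this question.

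### 1.1 Related Work

At full rank, Ryser's conjecture asserts that $\tau\le(r-1)\nu_r$ for $r$-partite hypergraphs. Aharoni [Aha01] proved it for $r=3$. A recent preprint [Ope26] gives counterexamples that attain the trivial bound $\tau=r\nu_r$ for infinitely many $r$.

Lovász [Lov75] proved that $\tau\le\frac r2\tau^*$ for $r$-partite hypergraphs, where $\tau^*$ is the fractional cover number. Aharoni, Holzman and Krivelevich [AHK96] showed that this factor is optimal. Together with Sherman's theorem, these are the results closest to ours. Combining them gives about $2\tau/r$ hyperedges of rank $r/2$, which is a factor $r/2$ fewer than (K) requires.

We borrow two ideas from this line of work. Our algorithm gains a factor of 2 by spreading the loads of different parts evenly over an interval, much as Lovász spreads his rounding thresholds. Our main example puts the items on levels and constrains sums of levels, in the manner of [AHK96] and of the sum-hypergraphs of Bucić, Korándi and Sudakov [BKS21].

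For $t>r/2$, the condition $\nu_t\le1$ says that every two hyperedges share at least $2r-2t+1$ items. Covers of such $r$-partite hypergraphs were studied by Király and Tóthmérész [KT17] and by Bishnoi, Das, Morris and Szabó [BDMS21], among others. Our bounded degree example is a blow-up of a construction from [BDMS21]. Aharoni and Zerbib [AZ20] study a different relaxation of matchings, in which pairwise intersections are bounded and no items are allocated.

### 1.2 Basic Observations

We will use the following procedure, which is the linear time algorithm of [She14, Section 3.3] with threshold $t$ in place of $r/2$.

> **Plain-Greedy.** Scan the hyperedges in any order, maintaining the set $Z$ of allocated items. Whenever a hyperedge has at least $t$ items outside $Z$, select it and allocate $t$ of those items to it.

At the end, every unselected hyperedge has fewer than $t$ items outside $Z$.

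The first observation explains why we restrict attention to $r$-partite hypergraphs.

**Proposition 1.1.** *Inequality (K) holds for all $r$-uniform hypergraphs if and only if $t=1$.*

*Proof.* For $t=1$, the items allocated by Plain-Greedy form a cover. For $t\ge2$, the complete $r$-uniform hypergraph on $2r$ items has $\tau=r+1$ and $\nu_t\le r$. ∎

The second gives a baseline for the $r$-partite case.

**Proposition 1.2.** *Every $r$-partite hypergraph satisfies $\tau\le(1+t^2/r)\,\nu_t$ for $1\le t\le r$.*

*Proof.* Suppose Plain-Greedy selects $k$ hyperedges, so that $|Z|=tk$. Some $t$ parts together contain at most $t^2k/r$ items of $Z$, and these items meet every unselected hyperedge. Add one item from each selected hyperedge. ∎

This bound never yields (K). We will see that it is also off by a factor of 2 when $\sqrt r\ll t\ll r$.

### 1.3 Our Results

**Theorem 1.3.** *Inequality (K) holds for every $r$-partite hypergraph if $t(t+9)\le2r$. It fails for some linear $r$-partite hypergraph if $t\le r$ and $t^2>2r$. In particular,*
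$$\lfloor\sqrt{2r}\rfloor-5\;\le\;t^*(r)\;\le\;\lfloor\sqrt{2r}\rfloor .$$

This follows from two bounds on the ratio $\tau/\nu_t$, proved in Sections 3 and 4.

**Theorem 1.4.** *There is a deterministic polynomial time algorithm that, given an $r$-partite hypergraph with its parts and an integer $1\le t\le r$, finds a $t$-feasible set $\mathcal S^*$ and a cover $C$ with*
$$|C|\le\max\Big\{1,\ \frac{t(t+7)}{2(r-t+1)}\Big\}\,|\mathcal S^*| .$$

**Theorem 1.5.** *For all $1\le t\le r$ and $\epsilon>0$, there is a linear $r$-partite hypergraph with $\tau>(1-\epsilon)\frac{t^2}{2r}\,\nu_t$.*

A single hyperedge has $\tau=\nu_t$. Hence for $t=o(r)$, the supremum of $\tau/\nu_t$ over $r$-partite hypergraphs is $(1+o(1))\max\{1,t^2/(2r)\}$.

Under the fractional assumption, linearity raises the guaranteed rank from $r/2$ to $(1-1/e-o(1))r$ [She14, Theorem 1.8]. By Theorem 1.3, under the integral assumption it gains at most an additive constant. Bounding the degree, on the other hand, helps considerably. Let $t^*(r,d)$ be the threshold for $r$-partite hypergraphs in which every item lies in at most $d$ hyperedges. In Section 5 we prove the following.

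**Theorem 1.6.** *Let $q$ be the least positive integer with $q^q\ge d$. Then $t^*(r,d)\ge\lfloor r/(q+5)\rfloor$. If $d\to\infty$ and $\ln d=o(\sqrt r\ln r)$, this is asymptotically tight:*
$$t^*(r,d)=(1+o(1))\,\frac{r\ln\ln d}{\ln d}.$$

Section 6 extends Theorem 1.4 to $r$ matroids on a common ground set.

## 2 Preliminaries

Fix an $r$-partite hypergraph $\mathcal H(I,\mathcal A)$ and an integer $1\le t\le r$. For $\mathcal S\subseteq\mathcal A$, let $I(\mathcal S)$ be the union of the hyperedges in $\mathcal S$. Let $D(\mathcal S)$ be a smallest of the $r$ sets $I(\mathcal S)\cap I_j$. Then $D(\mathcal S)$ meets every hyperedge of $\mathcal S$, and
$$|D(\mathcal S)|\le|I(\mathcal S)|/r.\tag{1}$$

The term 1 in Proposition 1.2 appears because a selected hyperedge is paid for twice, once for its allocated items and once for covering the hyperedge itself. The following preprocessing step makes the second payment small.

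> **Reserve.** Start with $\mathcal R=\emptyset$ and scan the hyperedges in any order. If the current hyperedge $A$ satisfies $|A\setminus I(\mathcal R)|\ge t$, set $N(A):=A\setminus I(\mathcal R)$ and add $A$ to $\mathcal R$.

From now on $\mathcal R$ denotes the final set. The sets $N(A)$, $A\in\mathcal R$, partition $I(\mathcal R)$, and each has between $t$ and $r$ items. In particular, $\mathcal R$ is $t$-feasible. Every hyperedge of $\mathcal H$ has fewer than $t$ items outside $I(\mathcal R)$.

**Lemma 2.1.** *Suppose we are given $\mathcal S\subseteq\mathcal A\setminus\mathcal R$ of size $k$, with an allocation of rank $t$. Then we can find in polynomial time integers $p\ge0$ and $m\ge k$, and a $t$-feasible set $\mathcal S^*$ of size $p+m$, such that*
$$|D(\mathcal R\cup\mathcal S')|\le p+\frac{3t}{r}\,m\qquad\text{for every }\mathcal S'\subseteq\mathcal A\text{ with }|\mathcal S'|\le k .$$

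*Proof.* Let $Z$ be the set of $tk$ items allocated to $\mathcal S$. Define
$$\mathcal R_1:=\{A\in\mathcal R:\ |N(A)\setminus Z|\ge t\},\qquad\mathcal R_0:=\mathcal R\setminus\mathcal R_1,$$
and put $p:=|\mathcal R_1|$ and $m:=\max\{k,|\mathcal R_0|\}$.

The set $\mathcal R_1\cup\mathcal S$ is $t$-feasible, since each $A\in\mathcal R_1$ can be given $t$ items of $N(A)\setminus Z$. It has size $p+k$. The set $\mathcal R$ is $t$-feasible and has size $p+|\mathcal R_0|$. Let $\mathcal S^*$ be the larger of the two.

Since the sets $N(A)$ are disjoint,
$$|I(\mathcal R)|=\sum_{A\in\mathcal R_1}|N(A)|+\sum_{A\in\mathcal R_0}|N(A)|\le rp+|Z|+t|\mathcal R_0|\le rp+2tm .$$
Each hyperedge of $\mathcal S'$ adds fewer than $t$ further items, so $|I(\mathcal R\cup\mathcal S')|\le rp+3tm$. The bound now follows from (1). ∎

## 3 A Sliding Window Greedy Algorithm

Choose a *window* of $t$ parts, and consider the items already allocated in it. If they do not form a cover, some hyperedge avoids them, and that hyperedge can be allocated its $t$ items in the window. We can therefore continue for as long as some window holds fewer than $\tau$ allocated items.

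If all parts fill up at the same rate, this stops when each part holds about $\tau/t$ allocated items. We instead slide the window from the first part to the last. A part is empty when it enters the window and reaches its final load when it leaves. On average, the parts inside the window carry only half of their final load, which can thus be about $2\tau/t$. Altogether about $2r\tau/t$ items are allocated, enough for $2r\tau/t^2$ hyperedges. Lemma 2.1 lets us keep these hyperedges distinct at little cost.

### 3.1 The Windows

Put
$$c:=\frac{t(t+1)}{2(r-t+1)} .$$

**Lemma 3.1.** *For every integer $k\ge0$ there are explicit sets $P_0,\dots,P_k\subseteq\{1,\dots,r\}$, each of size $t$, such that*
$$\sum_{h<i}|P_h\cap P_i|\le ck\qquad\text{for all }0\le i\le k.$$

*Proof.* The case $k=0$ is trivial. For $k\ge1$ let $\lambda:=(r-t+1)/k$. Set $a_0:=0$ and $a_i:=\lceil i\lambda\rceil-1$ for $1\le i\le k$. Then $0\le a_i\le r-t$, and we take
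$$P_i:=\{a_i+1,\dots,a_i+t\}.$$
For all $0\le h<i$ we have $a_i-a_h\ge(i-h)\lambda-1$.

Fix $i$ and $1\le j\le t$. The $j$-th largest element of $P_i$ is $a_i+t+1-j$. If it belongs to $P_h$ for some $h<i$, then $a_i-a_h\le j-1$, and hence $i-h\le j/\lambda$. So this element lies in at most $j/\lambda$ earlier sets. Summing over $j$ gives
$$\sum_{h<i}|P_h\cap P_i|\le\frac{t(t+1)}{2\lambda}=ck .\qquad∎$$

### 3.2 The Algorithm

> **Sweep$(k)$**
>
> 1. Take $P_0,\dots,P_k$ from Lemma 3.1. Set $\mathcal S\leftarrow\emptyset$ and $Z\leftarrow\emptyset$.
> 2. For $i=0,\dots,k$:
>    - (a) Let $W:=\bigcup_{j\in P_i}I_j$ and $C:=D(\mathcal R\cup\mathcal S)\cup(Z\cap W)$.
>    - (b) If $C$ is a cover, return $C$.
>    - (c) Otherwise, choose a hyperedge $A_i$ disjoint from $C$. Set $M(A_i):=A_i\cap W$, add $A_i$ to $\mathcal S$, and add the items of $M(A_i)$ to $Z$.
> 3. Return $\mathcal S$ and $M$.

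**Lemma 3.2.** *Sweep$(k)$ returns one of the following:*

1. *a set of $k+1$ hyperedges from $\mathcal A\setminus\mathcal R$, with an allocation of rank $t$;*
2. *a cover of size at most $|D(\mathcal R\cup\mathcal S')|+ck$, for some $\mathcal S'\subseteq\mathcal A$ with $|\mathcal S'|\le k$.*

*Proof.* The hyperedge $A_i$ misses $D(\mathcal R\cup\mathcal S)$, so it is not in $\mathcal R$ and was not chosen earlier. It also misses $Z\cap W$, so $M(A_i)$ consists of $t$ previously unallocated items. Hence if step 3 is reached, the first outcome holds.

At the start of iteration $i$ we have $|\mathcal S|=i\le k$. For $h<i$, the set $M(A_h)$ consists of one item from each part indexed by $P_h$. Therefore
$$|Z\cap W|=\sum_{h<i}|P_h\cap P_i|\le ck,$$
and a cover returned in step 2(b) has the stated size. ∎

*Proof of Theorem 1.4.* Compute $\mathcal R$. Run Sweep$(k)$ for $k=0,1,2,\dots$, each time from scratch, until a cover $C$ is returned. By Lemma 3.2 this happens for some $k\le|\mathcal A|$, so the running time is polynomial. Fix this $k$.

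The preceding run produced $k$ hyperedges outside $\mathcal R$ with an allocation of rank $t$. (If $k=0$, use the empty set.) Apply Lemma 2.1 to them, obtaining $p$, $m\ge k$, and a $t$-feasible set $\mathcal S^*$ of size $p+m$. By Lemmas 3.2 and 2.1,
$$|C|\le p+\frac{3t}{r}\,m+ck\le p+\Big(c+\frac{3t}{r}\Big)m\le p+\frac{t(t+7)}{2(r-t+1)}\,m .$$
Since $|\mathcal S^*|=p+m$, the theorem follows. ∎

## 4 Tightness

### 4.1 The Basic Construction

Let $n$ be a positive even integer. We define an $r$-partite hypergraph $\mathcal H_0$ whose items have *levels*. Each part contains one item of each level $1,\dots,n$, and $tn$ items of level 0. A set with one item from each part is a hyperedge if and only if every $t$ of its items have total level at least $tn/2$.

**Proposition 4.1.** *We have $\nu_t(\mathcal H_0)\le r(n+1)/t$ and $\tau(\mathcal H_0)>tn/2$.*

*Proof.* The levels of all items add up to $rn(n+1)/2$. In an allocation of rank $t$, each hyperedge receives items of total level at least $tn/2$. This gives the first bound.

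Now let $C$ be any set of at most $tn/2$ items. Every part has an item outside $C$. In part $j$, choose such an item of the highest possible level, and call this level $\ell_j$. All items of higher level in that part belong to $C$, so $n-\ell_j\le|C\cap I_j|$. For any set $P$ of $t$ parts,
$$\sum_{j\in P}\ell_j\ge tn-|C|\ge tn/2 .$$
The chosen items thus form a hyperedge, and $C$ is not a cover. ∎

### 4.2 Linear Hypergraphs

To make the example linear, we blow it up and keep a sparse random set of hyperedges. This is a standard technique; see [EH66, FV98].

*Proof of Theorem 1.5.* Choose an even $n$ and $0<\delta<1$ with $(1-\delta)\frac{n}{n+1}\ge1-\epsilon$. Let $\mathcal A_0$ be the hyperedge set of $\mathcal H_0$, let $L:=\lceil8r/\delta^r\rceil$, and let $K$ be a large integer.

Replace each item of $\mathcal H_0$ by $K$ copies, with the same part and the same level. A *lift* of $A\in\mathcal A_0$ consists of one copy of each item of $A$. For each $A\in\mathcal A_0$, draw $LK$ lifts uniformly and independently.

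A *box* over $A$ is a choice of at least $\delta K$ copies of each item of $A$. There are at most $|\mathcal A_0|2^{rK}$ boxes. The expected number of drawn lifts of $A$ inside a given box over $A$ is at least $\delta^rLK\ge8rK$. By Chernoff's bound, this number is below $4rK$ with probability at most $e^{-rK}$. So with probability tending to 1 as $K\to\infty$, every box contains at least $4rK$ drawn lifts.

Two given draws share at least two items with probability at most $r^2/K^2$. The expected number of such pairs is therefore at most $(|\mathcal A_0|Lr)^2$, which does not depend on $K$. With probability tending to 1 there are fewer than $K$ of them.

Fix an outcome with both properties, and delete both members of each such pair. The remaining lifts form a linear $r$-partite hypergraph $\mathcal H$. Fewer than $2K$ lifts were deleted, so every box still contains a hyperedge of $\mathcal H$.

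Let $C$ be a cover of $\mathcal H$. The items of $\mathcal H_0$ that have fewer than $\delta K$ copies outside $C$ form a cover of $\mathcal H_0$, since otherwise some box would be disjoint from $C$. Hence
$$\tau(\mathcal H)\ge(1-\delta)K\,\tau(\mathcal H_0)>(1-\delta)Ktn/2 .$$
Counting levels as in Proposition 4.1 gives $\nu_t(\mathcal H)\le Kr(n+1)/t$. Therefore
$$\frac{\tau(\mathcal H)}{\nu_t(\mathcal H)}>(1-\delta)\,\frac{n}{n+1}\cdot\frac{t^2}{2r}\ge(1-\epsilon)\frac{t^2}{2r}.\qquad∎$$

We can now locate the threshold.

*Proof of Theorem 1.3.* If $t(t+9)\le2r$, then $t(t+7)\le2(r-t+1)$, and Theorem 1.4 gives (K). This applies to every positive $t\le\sqrt{2r}-9/2$. If $t\le r$ and $t^2>2r$, then Theorem 1.5 with a small enough $\epsilon$ gives a linear $r$-partite hypergraph with $\tau>\nu_t$. ∎

## 5 Bounded Degree Hypergraphs

When degrees are bounded, far fewer than $t$ parts may suffice to cover almost all of the hyperedges that Plain-Greedy rejects.

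**Lemma 5.1.** *Let $q$ be a positive integer, and let $\mathcal H$ be $r$-partite with maximum degree at most $d\le q^q$. If $t\le r/(q+5)$, then $\tau(\mathcal H)\le\nu_t(\mathcal H)$.*

*Proof.* Run Plain-Greedy on $\mathcal A\setminus\mathcal R$, starting with $Z=\emptyset$. Suppose it selects a set $\mathcal S$ of $k$ hyperedges, so that $|Z|=tk$ at the end. Let $\mathcal B:=\mathcal A\setminus(\mathcal R\cup\mathcal S)$. Each hyperedge of $\mathcal B$ has fewer than $t$ items outside $Z$, and hence more than $r/2$ items in $Z$. Counting incidences with $Z$ gives $|\mathcal B|\le2dtk/r$.

Choose $q$ parts uniformly and independently, and take all items of $Z$ in those parts. The expected number of items taken is at most $qtk/r$. A hyperedge of $\mathcal B$ is missed with probability at most $(t/r)^q\le1/d$. Add one item from each missed hyperedge. Taking expectations, some set of at most $(q+2)tk/r$ items meets all of $\mathcal B$.

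Apply Lemma 2.1 to $\mathcal S$, and cover the remaining hyperedges by $D(\mathcal R\cup\mathcal S)$. This gives
$$\tau\le p+\frac{3t}{r}\,m+\frac{(q+2)t}{r}\,k\le p+\frac{(q+5)t}{r}\,m\le p+m\le\nu_t .\qquad∎$$

The matching example is a blow-up of [BDMS21, Definition 2.1].

**Lemma 5.2.** *Let $a\ge2$ and $L\ge1$ be integers with $La^2\le r$. There is an $r$-partite hypergraph of maximum degree at most $(eLa)^a$ in which $\tau>\nu_t$ whenever $(1+2/L)\,r/a\le t\le r$.*

*Proof.* Let $b:=La^2$. Divide the $r$ parts into $b$ nonempty blocks, each of at most $2r/b$ parts. Place one *hub* item in each part. For every set $Q$ of $a$ blocks, create one hyperedge. It has new private items in the parts belonging to $Q$, and hubs in all other parts. There are $\binom ba\le(eLa)^a$ hyperedges, which also bounds the degree.

Every hyperedge contains a hub. A private item in a cover can therefore be replaced by a hub of the same hyperedge, so some minimum cover consists of hubs only. Any set of at most $a$ hubs lies within some set $Q$ of $a$ blocks, and misses the hyperedge of $Q$. Thus $\tau\ge a+1$.

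A hyperedge has at most $2ar/b=2r/(La)$ private items. In an allocation of rank $t$ it must therefore receive at least $r/a$ hubs. There are $r$ hubs in total, so $\nu_t\le a$. ∎

*Proof of Theorem 1.6.* The lower bound is Lemma 5.1. Now suppose $d\to\infty$ and $\ln d=o(\sqrt r\ln r)$. From $(q-1)^{q-1}<d\le q^q$ we get $q=(1+o(1))\ln d/\ln\ln d$ and $q^2=o(r)$. In particular, the lower bound is $(1-o(1))r/q$.

For the upper bound, fix an integer $L\ge2$ and put $a:=\lfloor(1-1/L)q\rfloor$. Eventually $a\ge2$, $La^2\le r$, and
$$(eLa)^a\le q^{(1-1/L+o(1))q}\le(q-1)^{q-1}<d .$$
Lemma 5.2 then gives
$$t^*(r,d)\le\Big(\frac{1+2/L}{1-1/L}+o(1)\Big)\frac rq .$$
Since $L$ can be taken arbitrarily large, the theorem follows. ∎

## 6 Extensions

Edmonds' matroid intersection theorem [Edm70] generalizes König's theorem, and Theorem 1.4 generalizes in the same direction.

Let $\mathcal M_1,\dots,\mathcal M_r$ be matroids on a ground set $E$. To avoid a clash of terms, we write $\dim_j$ for the rank function of $\mathcal M_j$. Its closure operator is $\mathrm{span}_j$.

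- A set $S\subseteq E$ is *$t$-feasible* if there are sets $Z_1,\dots,Z_r\subseteq S$, with $Z_j$ independent in $\mathcal M_j$, such that each element of $S$ lies in exactly $t$ of them.
- A *cover* is a tuple $(F_1,\dots,F_r)$ of sets whose union is $E$. Its *cost* is $\sum_j\dim_j(F_j)$.

To recover $r$-partite hypergraphs, take $E=\mathcal A$, and let a set of hyperedges be independent in $\mathcal M_j$ if their items in $I_j$ are distinct.

**Theorem 6.1.** *Given $r$ matroids by independence oracles and an integer $1\le t\le r$, one can find in polynomial time a $t$-feasible set $S^*$ and a cover of cost at most*
$$\max\Big\{1,\ \frac{t(t+7)}{2(r-t+1)}\Big\}\,|S^*| .$$
*In particular, the cost is at most $|S^*|$ when $t(t+9)\le2r$.*

*Proof.* Let $f(X):=\sum_j\dim_j(X)$. By using the matroid in which $X$ has the least dimension, we can cover the elements of any set $X$ at cost at most $f(X)/r$. This replaces (1).

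*The reserve.* Scan $E$. Add $e$ to $R$ if the set $N(e):=\{j:e\notin\mathrm{span}_j(R)\}$, computed at that moment, has size at least $t$. At the end, $B_j:=\{e\in R:j\in N(e)\}$ is a basis of $R$ in $\mathcal M_j$. Hence $R$ is $t$-feasible and $f(R)=\sum_{e\in R}|N(e)|$. By submodularity, $f(R\cup S')\le f(R)+t|S'|$ for every $S'\subseteq E$.

*The analogue of Lemma 2.1.* Let $S\subseteq E\setminus R$ be a $t$-feasible set of size $k$, witnessed by $Z_1,\dots,Z_r$. Extend each $Z_j$ to a basis of $Z_j\cup B_j$ in $\mathcal M_j$. This basis has at least $|B_j|$ elements, so it omits at most $|Z_j|$ elements of $B_j$. There are thus at most $tk$ omissions in total.

Let $R_1$ consist of the elements of $R$ that lie in at least $t$ of the extended sets, and let $R_0:=R\setminus R_1$. Then $R_1\cup S$ is $t$-feasible, and
$$f(R)\le r|R_1|+tk+t|R_0| .$$
Put $p:=|R_1|$ and $m:=\max\{k,|R_0|\}$. The larger of $R_1\cup S$ and $R$ has size $p+m$. For $|S'|\le k$, the set $R\cup S'$ can be covered at cost at most $p+3tm/r$.

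*The sweep.* Start with $S$ and all $Z_j$ empty. In iteration $i$, cover $R\cup S$ using a single matroid as above, and add $\mathrm{span}_j(Z_j)$ to $F_j$ for each $j\in P_i$. The added cost is at most
$$\sum_{j\in P_i}|Z_j|=\sum_{h<i}|P_h\cap P_i|\le ck .$$
If the result is a cover, return it. Otherwise, an uncovered element lies outside $R\cup S$. Add it to $S$ and to every $Z_j$ with $j\in P_i$; these sets remain independent. This gives the analogue of Lemma 3.2, and the calculation in the proof of Theorem 1.4 completes the argument. ∎

Two questions are left open. The first is the exact value of $t^*(r)$. The formula $t^*(r)=\lfloor\sqrt{2r}\rfloor$ is consistent with our bounds, and for $r=2$ it is König's theorem. The second is the worst ratio $\tau/\nu_t$ when $t$ is a constant fraction of $r$. There, Theorem 1.5 and Proposition 1.2 place it between $t^2/(2r)$ and $1+t^2/r$, and we have not determined the leading constant.
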